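# A Polylogarithmic Approximation for Directed Steiner Tree in Graphs That Exclude a Set Cover Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

Melkonian asked whether the set cover problem (SC) is what makes the directed Steiner tree problem (DST) hard, and whether better guarantees are possible in special cases that do not include SC. We show that excluding a single SC instance is enough for a polylogarithmic guarantee. Fix any SC instance, and consider the directed graphs that do not contain its bipartite set-to-element graph as a directed minor. For these graphs we give a polynomial-time $O(\log^{17} n)$-approximation algorithm for DST, where $n$ is the number of nodes. The hidden constant and the degree of the running time depend on the excluded instance, but the exponent 17 does not. The graphs may have directed cycles, unbounded depth, polynomial average degree, and arbitrarily large clique minors. For general graphs, polynomial-time polylogarithmic approximation has recently been ruled out under a complexity hypothesis.

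(*Keywords:* Directed Steiner tree; Set cover; Approximation algorithm; Directed minor)

## 1. Introduction

An instance of the *directed Steiner tree problem* (DST) consists of a directed graph $G=(V,E)$ with nonnegative arc costs $c$, a root $r$, and a set $T$ of terminals. We look for a cheapest subgraph in which $r$ reaches every terminal. Let $n=|V|$ and $k=|T|$.

An instance of the *set cover problem* (SC) consists of a universe $U$ and a list $\Sigma$ of its subsets, with costs. Its *incidence graph* has an arc from each set to each of its elements. If we add a root with an arc to every set, and put the costs on these arcs, we obtain an equivalent instance of DST.

The best polynomial-time guarantee for DST is $O(k^\epsilon)$ for fixed $\epsilon>0$ (Zelikovsky [16], Charikar et al. [2]). Polylogarithmic factors are achievable in quasi-polynomial time [2, 9], and a factor $\log^{2-\epsilon} n$ is unlikely to be achievable even then [10]. Belgi and Nutov [1] recently showed that, under the Satisfiability Hypothesis, DST has no deterministic polynomial-time polylogarithmic approximation.

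Better results are known in special cases. The factor $O(\log k)$ is achievable in quasi-bipartite graphs (see [5]), and a constant is achievable if they also exclude an undirected minor [6]. Friggstad and Mousavi [7] obtained $O(\log k)$ in planar graphs from the shortest-path separators of Thorup [15]. Chekuri et al. [4] turned that algorithm into an embedding of planar instances into trees.

In his experiments with primal-dual algorithms, Melkonian [13] found that they did much worse on SC instances than on other DST instances. His worst-case example was also an SC instance. He asked whether there are hard special cases other than SC, and whether guarantees improve once SC is excluded.

We answer this question at the level of polylogarithmic approximation. We say that a graph *contains* an SC instance if it has the incidence graph as a directed minor, in which sets are represented by out-trees and elements by in-trees (Definition 1). Our main result, Theorem 2, is the following.

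> For every fixed SC instance, DST has a polynomial-time $O(\log^{17} n)$-approximation algorithm on the graphs that do not contain that instance.

So a class of graphs that resists polylogarithmic approximation must contain every SC instance. To our knowledge, no published polynomial-time algorithm does better than $O(k^\epsilon)$ under this hypothesis alone. The graphs in question need not have small separators, and a logarithmic factor is unavoidable for them under a standard assumption (Subsection 2.1). Our algorithm is not primal-dual, and we do not bound the integrality gap of the cut relaxation.

As in [4, 7], we recurse on short paths and reduce the problem to group Steiner tree on a tree. The new ingredient is a replacement for separators. Given $q$ disjoint short paths, we construct a list of $q^{O(1)}\operatorname{polylog} n$ short paths. Every node can be cut off from the given paths, as far as short routes are concerned, by polylogarithmically many members of the list.

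Section 2 defines containment and proves the one consequence of it that we use. Section 3 constructs the lists. Section 4 gives the algorithm and its analysis, and Section 5 lists open problems.

## 2. Set Cover Instances in a Directed Graph

### 2.1 Definitions and Examples

A node set $A$ is an *out-set* if some node of $A$ reaches all of $A$ within $G[A]$. A node set $B$ is an *in-set* if some node of $B$ is reached from all of $B$ within $G[B]$.

**Definition 1** *A graph $G$ contains the SC instance $(U,\Sigma)$ if it has out-sets $A_S$ $(S\in\Sigma)$ and in-sets $B_u$ $(u\in U)$, all pairwise disjoint, with an arc from $A_S$ to $B_u$ whenever $u\in S$. It is $t$-free if it does not contain the instance with $t$ elements and $t$ sets in which every set is the whole universe.*

The root, the terminals and the costs play no role in this definition. If $G$ fails to contain some instance with at most $t$ sets and at most $t$ elements, then $G$ is $t$-free. So it suffices to treat $t$-free graphs. Here are three examples.

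- *Minor-free graphs.* If the underlying undirected graph has no $K_t$ minor, then $G$ is $t$-free, because $K_{t,t}$ has a $K_t$ minor.

- *Planar graphs glued at their sinks.* Take $f$ planar directed graphs that share sinks in an arbitrary pattern and are otherwise disjoint. Add a root with arbitrary outgoing arcs. The result is $(2f+2)$-free. Otherwise, three out-sets would avoid the root and lie in one planar graph. Together with three in-sets that avoid the root, they would give a $K_{3,3}$ minor of that graph.

- *Sets with small intersections.* Suppose that any two sets of an SC instance share at most one element. Its DST graph is 3-free, since two out-sets avoiding the root would give two sets with three common elements. Such graphs can have $\Theta(n^{3/2})$ arcs. Kumar, Arya and Ramesh [12] showed that these instances have no $o(\log n)$-approximation unless $\mathrm{NP}\subseteq \mathrm{ZTIME}(n^{O(\log\log n)})$.

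From now on, $t\ge2$ is fixed and $G$ is $t$-free. Constants may depend on $t$, and $\log$ has base 2. We assume that $n\ge4$ and that $r$ reaches all terminals.

We also assume that terminals are sinks. To arrange this, move each terminal to a new node, entered by a single zero-cost arc from the old one. A new node cannot by itself be one of the $2t$ sets in Definition 1, and it can be removed from any larger set. Hence the graph stays $t$-free.

### 2.2 Crossing Walks

**Lemma 1** *There is a constant $N=N(t)\ge3$ with the following property. Let $Z_1,\dots,Z_N$ be node-disjoint directed paths, and let $u_1,\dots,u_N$ be nodes. For all $i,j$, let $W_{ij}$ be a walk from $u_i$ that ends on $Z_j$ and meets none of the paths before its end. Then $W_{ij}$ and $W_{i'j'}$ share a node for some $i\ne i'$ and $j\ne j'$.*

**Proof:** By Ramsey's theorem [14], there is an $R$ such that every two-coloring of the triples of $\{1,\dots,R\}$ has a monochromatic set of size $2t$. Let $N=\max\{R,\,2t\binom{R}{2t}\}$.

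Suppose that the conclusion fails. Extend each $W_{ij}$ along $Z_j$ to the last node of $Z_j$. Walks that differ in both indices remain disjoint, and all walks in column $j$ now have the same end.

For each column $j$, color the triples $a<b<e$ of the first $R$ rows. A triple is red if $W_{bj}$ first meets $W_{aj}$ no later than it first meets $W_{ej}$. Otherwise it is blue. Some $t$ columns have the same monochromatic set of $2t$ rows, with the same color. Reversing the order of the rows if necessary, we may assume that the color is red. Renumber these columns as $1,\dots,t$ and these rows, in order, as $1,\dots,2t$.

Let $B_j$ be the node set of $W_{jj}$, for $j\le t$. These are disjoint in-sets. For $t<i\le 2t$, let $W'_{ij}$ be the part of $W_{ij}$ strictly before its first node in $B_j$. This part is nonempty, because $u_i$ also lies on a walk of another column and so $u_i\notin B_j$. The nodes of $W'_{i1},\dots,W'_{it}$ form an out-set $A_i$. It is disjoint from every $B_j$ and has an arc to every $B_j$.

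Finally, let $t<i<i'$. The walks $W'_{ij}$ and $W'_{i'j'}$ are disjoint when $j\ne j'$. When $j=j'$, the triple $j<i<i'$ is red, so $W'_{ij}$ has no node of $W_{i'j}$. Thus $A_i$ and $A_{i'}$ are disjoint, and $G$ is not $t$-free. $\square$

## 3. Short Lists of Hubs

### 3.1 Intuition Behind the Construction

A standard approach to DST cuts an optimal tree into smaller pieces, guesses the root of each piece, and recurses. Each level has $n$ possible guesses, which leads to quasi-polynomial time.

We replace the guessed roots by short paths, called *hubs*. The part of a piece that lies below a hub is passed to a subproblem rooted at that hub. Suppose that a hub can serve only a $1/m$ fraction of the current terminals. Then we can afford $m^{O(1)}\operatorname{polylog} n$ such hubs, because the factors $m$ along a branch of the recursion multiply to at most $k$.

We obtain the hubs in two steps. First we find a few paths whose deletion leaves every node with few reachable terminals. A single piece might cross very many of these paths, so we cannot use them as hubs. We therefore construct a second, longer list. Each piece can choose a few hubs from this list that intercept it no later than the deleted paths do.

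### 3.2 Segments and Legs

Let $h=1+\lfloor\log k\rfloor$. Throughout this section, $\mathcal S$ is a family of directed paths of $G$, called *segments*. We assume that it is closed under taking subpaths, including single nodes. We also assume that it has at most one path for each ordered pair of endpoints.

**Definition 2** *A $d$-chain is a sequence of $d$ segments, each starting where the previous one ends. We also view it as a walk. A target family is a set of pairwise node-disjoint segments, called targets. A $d$-leg is a $d$-chain whose walk ends on a target and meets no target before its end.*

Every subwalk of a $d$-chain can be written as a $d$-chain. At most $n^d$ $d$-chains start at any node. The number of $d$-legs from a given node to a given target that avoid a given node set can be computed in polynomial time. To do so, take the $d$-th power of the 0/1 matrix of usable segments.

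### 3.3 Deleting Segments

The next proof combines the counting argument of Kővári, Sós and Turán [11] with the sampling argument commonly used for crossing lemmas.

**Lemma 2** *Let $\mathcal Z$ be a target family of size $q$. Let $d\le3h$, and let $m\ge1$ satisfy $q\ge N^2m^{N^2}$. In polynomial time we can find a family $\mathcal Z'$ of $O(m^{N^2}\log^4n)$ segments such that:*

- *the members of $\mathcal Z'$ are disjoint from each other and from the targets;*
- *every node has $d$-legs avoiding $\mathcal Z'$ to at most $q/m$ targets.*

**Proof:** Start with $\mathcal Z'=\emptyset$. A $d$-leg is *alive* if it avoids $\mathcal Z'$. Let $\nu(u,Z)$ be the number of alive legs from $u$ to the target $Z$. A node $u$ is *heavy* if $\nu(u,Z)>0$ for more than $q/m$ targets. Suppose that there are $M\ge1$ heavy nodes.

Define a *random leg* as follows. Choose a heavy node and a target uniformly and independently. Then choose uniformly an alive leg between them. If there is none, the outcome is empty.

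Now choose heavy nodes $u_1,\dots,u_N$ and targets $Z_1,\dots,Z_N$ uniformly and independently. For each pair that has alive legs, independently choose a uniform one, $W_{ij}$. A single pair has an alive leg with probability at least $1/m$. By two applications of Jensen's inequality, all $N^2$ pairs have one with probability at least $m^{-N^2}$. Two targets coincide with probability at most $N^2/(2q)\le m^{-N^2}/2$.

If all the legs exist and the targets are distinct, Lemma 1 gives two intersecting legs that differ in both indices. Their common node lies on no target. There are at most $N^4/2$ such pairs of positions, and each is distributed as two independent random legs. So two independent random legs share a node outside the targets with probability at least
$$p=m^{-N^2}/N^4 .$$
The nodes of a leg outside the targets form a union of at most $d$ segments. Hence some segment, disjoint from $\mathcal Z$ and $\mathcal Z'$, meets a random leg with probability at least $p/d$. We find such a segment by trying all of them, and add it to $\mathcal Z'$.

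We repeat this until no node is heavy. To count the steps, let $\Lambda=1+d\ln n$ and
$$\Phi=\sum_{u\text{ heavy}}\ \sum_{Z:\ \nu(u,Z)>0}\bigl(1+\ln\nu(u,Z)\bigr)\ \le\ Mq\Lambda .$$
If a pair loses a fraction $\varphi$ of its alive legs, its term drops by at least $\varphi$. So one step decreases $\Phi$ by at least $Mqp/d\ge \Phi p/(d\Lambda)$. Initially $\Phi\le n^2\Lambda$, and $\Phi\ge1$ while a heavy node exists. The number of steps is therefore at most
$$1+\frac{d\Lambda}{p}\ln(n^2\Lambda)=O(m^{N^2}\log^4n).\qquad\square$$

After the deletion, each node reaches a small set of targets, but there may be $n$ different such sets. The next lemma shows that $q^{O(1)}$ sets are enough to capture a constant fraction of any distribution of legs from one node.

**Lemma 3** *Let $\mathcal Z$, $m$ and $\mathcal Z'$ be as in Lemma 2, with $d=3h$. There is a collection $\mathcal R$ of at most $q^{N+1}$ subsets of $\mathcal Z$, each of size at most $q/m$, with the following property. Let $\mu$ be any distribution on $h$-legs that start at a common node and avoid $\mathcal Z'$. Then some member of $\mathcal R$ contains the target of a $\mu$-random leg with probability at least $1/(2N^2)$.*

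**Proof:** Let $\sigma=(Z_1,\dots,Z_N)$ be a tuple of distinct targets. A *row* for $\sigma$ consists of $N$ $h$-legs that start at a common node, avoid $\mathcal Z'$, and end on $Z_1,\dots,Z_N$ respectively. Two rows are *compatible* if the leg to $Z_j$ in one is disjoint from the leg to $Z_{j'}$ in the other whenever $j\ne j'$. No row is compatible with itself.

For each $\sigma$, fix a maximal set of pairwise compatible rows. By Lemma 1, it has fewer than $N$ rows. Call the legs in all these rows *reference legs*. They have at most $Nq^N$ starting nodes in total.

For each such starting node $v$, let $R(v)$ be the set of targets that $v$ reaches by $3h$-legs avoiding $\mathcal Z'$. Lemma 2 gives $|R(v)|\le q/m$. Let $\mathcal R$ consist of these sets and all singletons. Then $|\mathcal R|\le Nq^N+q\le q^{N+1}$.

If a single target has probability at least $1/N^2$ under $\mu$, we are done. Otherwise, draw $N$ independent legs from $\mu$. With probability at least $1/2$ their targets are distinct, and then they form a row. By maximality, this row is incompatible with one of the fixed rows for its tuple. So one drawn leg meets a reference leg that leads to the target of another drawn leg.

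There are fewer than $N^2$ ordered pairs of drawn legs. By averaging, there is a leg $Q$ in the support of $\mu$ for which the set
$$K=\{Z\in\mathcal Z:\ Q\text{ meets a reference leg ending on }Z\}$$
contains the target of a $\mu$-random leg with probability at least $1/(2N^2)$.

Let $x$ be the first node of $Q$ that lies on a reference leg, and let $v$ be the start of that reference leg. For any $Z\in K$, we can follow that leg from $v$ to $x$, continue along $Q$, and finish along a reference leg to $Z$. This is a $3h$-leg avoiding $\mathcal Z'$. Hence $K\subseteq R(v)$. $\square$

### 3.4 Finding the Hubs

The following lemma is the main step of the paper. Its point is that the probability $\delta$ does not depend on the number of targets.

**Lemma 4** *There are a constant $a\ge1$ and a number $\delta=\Omega(1/\log^{10}n)$ with the following property. Let $\mathcal Z$ be a target family of size $q\ge1$, and let $Y$ be a nonempty set of nodes. For each $u\in Y$, let $\mu_u$ be a distribution on $h$-legs from $u$. Then there is one segment which, for at least $q^{-a}|Y|$ nodes $u\in Y$, meets a $\mu_u$-random leg with probability at least $\delta$.*

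**Proof:** Let $\theta=1/(4N^2)\le1/36$. Choose a constant integer $g$ with $(1-1/(2N^2))^g\le\theta/2$. Let $q_0=C\log^9n$ for a sufficiently large constant $C$. We first show how to reduce the number of targets when $q>q_0$.

Apply Lemmas 2 and 3 with $m=q^{2\theta}$, so that $m^{N^2}=\sqrt q$. Fix $u\in Y$, and consider those of its legs that avoid $\mathcal Z'$. Apply Lemma 3 to the conditional distribution on these legs, and remove the legs whose targets lie in the resulting set. Do this $g$ times, choosing an arbitrary member of $\mathcal R$ if no probability remains. We obtain $R_1,\dots,R_g\in\mathcal R$ such that, with probability at least $1-\theta/2$, a $\mu_u$-random leg meets a member of
$$\mathcal Z^*=\mathcal Z'\cup R_1\cup\dots\cup R_g .$$

At least $q^{-g(N+1)}|Y|$ nodes give the same sequence $R_1,\dots,R_g$. Keep only these nodes. Their common family $\mathcal Z^*$ consists of disjoint segments, and since $q>q_0$,
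$$|\mathcal Z^*|\ \le\ O(\sqrt q\,\log^4n)+g\,q^{1-2\theta}\ =\ O(q^{17/18})+g\,q^{1-2\theta}\ \le\ q^{1-\theta}.$$
Condition each remaining $\mu_u$ on meeting $\mathcal Z^*$, and truncate each leg at its first node on $\mathcal Z^*$. We now have the hypotheses of the lemma again, with at most $q^{1-\theta}$ targets.

Repeat this reduction until at most $q_0$ targets remain. Since $q\le n$, there are at most $1+\theta^{-1}\ln\log n$ reductions. The fraction of $Y$ that survives is at least
$$\prod_{i\ge0}q^{-g(N+1)(1-\theta)^i}=q^{-g(N+1)/\theta}.$$
For each surviving node, the events on which we conditioned have joint probability at least
$$(1-\theta/2)^{\,1+\theta^{-1}\ln\log n}\ \ge\ e^{-\theta}/\log n .$$

Each surviving node has a final target of conditional probability at least $1/q_0$. There are at most $q$ final targets, so one of them serves a $1/q$ fraction of the survivors. A segment that meets a truncated leg also meets the original leg. The lemma follows with $a=1+g(N+1)/\theta$ and $\delta=e^{-\theta}/(q_0\log n)$. $\square$

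**Lemma 5** *There is a number $P=O(\log^{12}n)$ with the following property. Given a target family of size $q$, we can compute in polynomial time a list $\mathcal H$ of $O(q^a\log^{13}n)$ segments, and a sublist $\mathcal H(u)$ for every node $u$. Each sublist has at most $P$ segments, and every $h$-leg from $u$ meets a segment of $\mathcal H(u)$.*

**Proof:** Start with empty lists. Call $u$ *active* if some $h$-leg from $u$ avoids $\mathcal H(u)$, and let $\mu_u$ be uniform on those legs. Let $Y$ be the set of active nodes.

While $Y\ne\emptyset$, find a segment as in Lemma 4 by trying all segments and counting legs. Add it to $\mathcal H$. Also add it to $\mathcal H(u)$ for each active $u$ for which it meets at least a $\delta$ fraction of the remaining legs.

Let $P=1+\lfloor\delta^{-1}h\ln n\rfloor$. Since $n^h(1-\delta)^P<1$, a node is inactive after at most $P$ additions. Thus
$$\Psi=\sum_{u\in Y}\bigl(P-|\mathcal H(u)|\bigr)$$
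lies between $|Y|$ and $P|Y|$. Each round decreases $\Psi$ by at least $q^{-a}|Y|\ge\Psi/(Pq^a)$. So there are at most $1+Pq^a\ln(nP)$ rounds. $\square$

## 4. The Approximation Algorithm

### 4.1 Building a Tree of Subproblems

Break ties between paths of equal cost by giving the $i$-th arc the secondary length $2^i$. Shortest paths are then unique and closed under taking subpaths. We write $\operatorname{dist}$ for distance with respect to $c$.

We construct a rooted tree $\mathcal T$ with costs on its edges. Some of its leaves are labelled by terminals. Its other vertices, apart from the root, are *states* $(S,X,i)$. Here $S$ is a path that has already been connected to $r$, $X$ is a set of terminals that the state may serve, and $i$ is its level.

Let
$$\lambda=\lceil\log n\rceil,\qquad \ell=\lceil\log_\lambda(hk^2)\rceil=O(\log n/\log\log n),\qquad m_j=2^{2^j}.$$

For every terminal $v$, the root of $\mathcal T$ has a leaf labelled $v$, with edge cost $\operatorname{dist}(r,v)$. For every positive value $\Delta$ among these distances, the root also has a child $(\{r\},T,0)$, with edge cost zero. The subtree below this child is built by Algorithm 4.1, using the radii
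$$\rho_i=hk\Delta/\lambda^i .$$
Note that $\rho_\ell\le\Delta/k$.

---

**Algorithm 4.1** Expand$(S,X,i)$

1. If $i=\ell$, attach a leaf of cost $\operatorname{dist}(S,v)$ for each $v\in X$ reachable from $S$, and return.
2. Let $W$ be the set of nodes at distance at most $\rho_i$ from $S$, and replace $X$ by $X\cap W$. Let $\mathcal S_1$ be the family of shortest paths of $G$ that lie in $W$ and cost at most $\rho_{i+1}$.
3. Create the child $(S,X,i+1)$, with edge cost zero.
4. For $j=1,2,\dots$, working with the segment family $\mathcal S_j$:
   - (a) If $|X|\ge N^2m_j^{N^2}$, apply Lemma 2 with the nodes of $X$ as targets, $d=h+1$ and $m=m_j$. Call the resulting family $\mathcal Z_j$. Otherwise, let $\mathcal Z_j$ consist of the single nodes of $X$, and make this round the last one.
   - (b) Apply Lemma 5 to the target family $\mathcal Z_j$, obtaining $\mathcal H_j$ and the sublists $\mathcal H_j(u)$.
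   - (c) For each $H\in\mathcal H_j$, let $s$ be its first node. Let $X_{j,H}$ be the set of terminals in $X$ that $s$ reaches by an $(h+1)$-chain. Create the child $(H,X_{j,H},i+1)$, with edge cost $\operatorname{dist}(S,s)+c(H)$.
   - (d) Let $\mathcal S_{j+1}$ consist of the segments of $\mathcal S_j$ that avoid $\mathcal Z_j$.
5. Discard the children with empty terminal sets, and expand the others.

---

Step 4 has at most $J=O(\log\log n)$ rounds. Each edge created in Step 4(c) costs at most
$$\rho_i+\rho_{i+1}\le2\lambda\rho_{i+1}. \tag{1}$$

### 4.2 Theoretical Guarantee

**Lemma 6** *The tree $\mathcal T$ has polynomial size and is constructed in polynomial time.*

**Proof:** Consider one call of Algorithm 4.1. In both cases of Step 4(a), we have $|\mathcal Z_j|=O(m_j^{N^2}\log^4n)$. Hence $|\mathcal H_j|\le(m_j\log n)^b$ for some constant $b$.

Terminals are sinks, so every chain that ends in $X$ is a leg for the targets $X$. For $j\ge2$, the application of Lemma 2 in round $j-1$ therefore gives $|X_{j,H}|\le|X|/m_{j-1}$. Since $m_0=2$, the bound $|X_{j,H}|\le2|X|/m_{j-1}$ holds for all $j\ge1$. Using $m_j=m_{j-1}^2$, we obtain
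$$\sum_{\text{children }(S',X',i+1)}|X'|^{2b}\ \le\ \bigl(1+J(4\log n)^b\bigr)\,|X|^{2b}.$$

For each of the at most $k$ values of $\Delta$, level $i$ thus has at most $k^{2b}(1+J(4\log n)^b)^i$ states. This is $n^{O(1)}$, because $i\le\ell=O(\log n/\log\log n)$. Each state is processed in polynomial time. $\square$

We next use a form of the standard height reduction [2, 16], and include its short proof. A *tree over $G$* is an out-tree whose vertices and arcs are copies of nodes and arcs of $G$, with repetitions allowed. Its cost counts every copy of an arc.

**Lemma 7** *Let $A$ be an out-tree of $G$ whose leaves are $k'\ge1$ terminals, and let $h'=1+\lfloor\log k'\rfloor$. There is a tree over $G$ with the same root, with one leaf for each of these terminals, and with cost at most $h'c(A)$. Each of its downward paths is a concatenation of at most $h'$ shortest paths.*

**Proof:** We use induction on $k'$. For $k'=1$, take a shortest path.

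Otherwise, let $w$ be a deepest node with more than $k'/2$ leaves below it. Form one tree from each arc leaving $w$ together with everything below that arc. Form one more tree from the root paths of the remaining leaves, if there are any. These trees are arc-disjoint, and each has at most $k'/2$ leaves.

Apply induction to each of them. Then join the root to $w$ by a shortest path, which costs at most $c(A)$. $\square$

For $T'\subseteq T$, let $\mathrm{OPT}(T')$ be the minimum cost of connecting $r$ to all of $T'$.

**Theorem 1** *Let $t$ be fixed and let $G$ be $t$-free. The tree $\mathcal T$ has the following properties.*

1. *Every subtree containing the root yields, in polynomial time, a subgraph of $G$ of no greater cost in which $r$ reaches all labels of the subtree.*
2. *For every $T'\subseteq T$, some subtree containing the root has all of $T'$ among its labels and costs $O(\log^{15}n)\cdot\mathrm{OPT}(T')$.*

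**Proof:** For the first property, go down the subtree. For an edge from Step 4(c), buy a shortest path from $S$ to $s$, and buy $H$. For an edge to a leaf, buy the shortest path that defines its cost. Inductively, $r$ reaches every node on the path of every visited state.

For the second property, we may assume that $T'\ne\emptyset$. Let $\Delta=\max_{v\in T'}\operatorname{dist}(r,v)$. If $\Delta=0$, use the leaves attached to the root. Otherwise $\Delta\le\mathrm{OPT}(T')\le k\Delta$, and we work in the subtree built for $\Delta$. Apply Lemma 7 to an optimal tree for $T'$ whose leaves are exactly $T'$. This gives a tree $F_0$ over $G$ with
$$c(F_0)\le h\cdot\mathrm{OPT}(T')\le\rho_0 .$$

A subforest $F$ of $F_0$ *fits* a state $(S,X,i)$ if its roots lie on $S$, its terminals belong to $X$, and its downward paths cost at most $\rho_i$. Thus $F_0$ fits $(\{r\},T,0)$.

Suppose that $F$ fits $(S,X,i)$ with $i<\ell$. All its nodes lie in the set $W$ of Step 2. We show how to distribute its terminals among disjoint subforests that fit children of this state.

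*Cutting into pieces.* Process the arcs of $F$ from the bottom up. Delete an arc $vw$ if its cost, plus the largest cost of a remaining downward path from $w$, exceeds $\rho_{i+1}$. The paths that witness these deletions, including the deleted arcs, are arc-disjoint. So at most $c(F)/\rho_{i+1}$ arcs are deleted. Afterwards every downward path costs at most $\rho_{i+1}$, and so it is an $h$-chain of $\mathcal S_1$.

The components that contain the original roots of $F$ together fit the child from Step 3. Call the other components *pieces*. There is one piece for each deleted arc.

*Passing a piece to its hubs.* Consider a piece with root $u$. For $j=1,2,\dots$ in turn, find the topmost remaining vertices of the piece that lie on a segment of $\mathcal H_j(u)$. Detach each such vertex together with its remaining descendants. Assign the detached subtree to the child created in round $j$ for a segment of $\mathcal H_j(u)$ through that vertex.

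We claim that after round $j$, the remainder of the piece avoids $\mathcal Z_1,\dots,\mathcal Z_j$. By induction it avoids the earlier families, so its downward paths are $h$-chains of $\mathcal S_j$. If it met $\mathcal Z_j$, it would contain an $h$-leg from $u$ to $\mathcal Z_j$. By Lemma 5, this leg would meet $\mathcal H_j(u)$. That is impossible after the detachments, and the claim follows. In the last round $\mathcal Z_j$ is the whole of $X$, so every terminal of the piece is assigned.

Now consider a subtree assigned to $H$ in round $j$. Each of its terminals is reached from a node of $H$ by an $h$-chain of $\mathcal S_j$. It is therefore reached from the first node of $H$ by an $(h+1)$-chain of $\mathcal S_j$, and so it belongs to $X_{j,H}$. Hence the subtrees assigned to this child, over all pieces, form a forest that fits it. Subtrees without terminals can be ignored.

*Cost.* Each piece uses at most $JP$ children. By (1), the edges to all the children used cost at most
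$$\frac{c(F)}{\rho_{i+1}}\cdot JP\cdot2\lambda\rho_{i+1}=2\lambda JP\,c(F).$$
Apply the distribution recursively. The forests on any one level are arc-disjoint, so each level costs at most $2\lambda JP\,c(F_0)$. At level $\ell$, every terminal of $T'$ has a leaf of cost at most $\rho_\ell\le\Delta/k$ below its state. The total cost is at most
$$2\lambda JP\,\ell\,c(F_0)+\Delta .$$
Each of $\lambda$, $J\ell$ and $h$ is $O(\log n)$, and $P=O(\log^{12}n)$. The total is therefore $O(\log^{15}n)\cdot\mathrm{OPT}(T')$. $\square$

In the *group Steiner problem on a tree*, we are given a rooted tree with edge costs and some groups of its vertices. We look for a cheapest subtree that contains the root and meets every group. For a tree with $M$ vertices and $p$ groups, Garg, Konjevod and Ravi [8] gave a polynomial-time $O(\log M\log 2p)$-approximation. Charikar, Chekuri, Goel and Guha [3] made it deterministic.

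**Theorem 2** *For every fixed SC instance, there is a deterministic polynomial-time algorithm for DST on the graphs that do not contain that instance, with approximation factor $O(\log^{16}n\,\log 2k)=O(\log^{17}n)$. The hidden constant and the degree of the running time depend on the excluded instance.*

**Proof:** These graphs are $t$-free for some fixed $t$. Construct $\mathcal T$, and make one group out of the leaves labelled by each terminal. By Lemma 6, $\log|\mathcal T|=O(\log n)$. Run the algorithm of [3], and apply both parts of Theorem 1 with $T'=T$. $\square$

Theorem 1 holds for all subsets $T'$ at once, so it also covers the *directed group Steiner problem*. There, $r$ must reach at least one node in each of $p$ given groups. Take $T$ to be the set of all nodes reachable from $r$, and transfer the groups to the leaves of $\mathcal T$. On the graphs of Theorem 2, this gives a polynomial-time $O(\log^{16}n\,\log 2p)$-approximation, with no restriction on the groups.

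## 5. Future Directions

Several questions remain open.

- *The exponent.* We did not try to optimize the exponent 17. The lower bound in Subsection 2.1 is only logarithmic. Is a factor $O(\log^2k)$ possible for every fixed $t$?

- *The dependence on the excluded instance.* The Ramsey argument in Lemma 1 makes the degree of the running time very large. Can the same guarantee be obtained in time $f(t)\,n^{O(1)}$, with an absolute exponent?

- *A primal-dual algorithm.* Melkonian's question was motivated by the primal-dual method. Does the cut relaxation have a polylogarithmic integrality gap on $t$-free graphs?

- *A full classification.* Containing every SC instance does not by itself rule out a polylogarithmic approximation, as quasi-bipartite graphs show. Is it enough to exclude an arbitrary fixed acyclic graph as a directed minor?
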